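# SHARP RADII OF SEPARATE CONVEXITY FOR SPECTRAL BREGMAN DISTANCES ON THE POSITIVE DEFINITE CONE AND ON NORM BALLS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a symmetric $C^3$ function of $N\ge3$ variables with positive definite Hessian, and let $F$ be its spectral function. Bauschke and Borwein asked whether joint convexity of the Bregman distance $D_f$ passes to $D_F$. The answer is known to be negative. We determine, up to absolute constants, how much convexity does pass to $D_F$ when the domain of $f$ is the positive orthant or the unit ball of a symmetric gauge.

On the orthant, joint convexity of $D_f$ makes $D_F$ separately convex on all order intervals of relative size $c/\ln N$. Separate convexity of $D_f$ does so for relative size $c/\sqrt N$. Smooth examples show that neither order can be improved, and the second example cannot be separable. We also find the two corresponding orders for every symmetric gauge. Joint convexity of $D_F$ is not guaranteed at any scale.

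Keywords: Bregman distance, joint convexity, separate convexity, spectral function, triangular truncation.

## 1. INTRODUCTION

Our standing assumptions are that $N\ge3$, that

$$\boxed{U\subseteq\mathbb R^N\text{ is nonempty, open, convex and permutation invariant,}}$$

and that

$$\boxed{f\in C^3(U)\text{ is symmetric, with }H:=f''\text{ positive definite on }U.}$$

Let $\lambda$ be the eigenvalue map on the real symmetric $N$-by-$N$ matrices. The *spectral function* $F:=f\circ\lambda$ is defined on $K:=\lambda^{-1}(U)$. The *Bregman distance* of a function $g$ is $D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. On a convex set $C$, it is called

- *jointly convex*, if it is convex on $C\times C$;
- *separately convex*, if $D_g(x,\cdot)$ is convex on $C$ for each $x\in C$.

Bauschke and Borwein [1] characterized both properties. Convexity passes from $f$ to $F$ [5], and they asked whether joint convexity passes from $D_f$ to $D_F$ [1, Open Problem 6.6]. A separable counterexample was given in [14]. For separable $f$, joint convexity of $D_F$ is closely tied to the matrix entropies of Chen and Tropp [3]. It has been characterized by operator concavity conditions; see Pitrik and Virosztek [11] and Hansen and Zhang [6]. These works decide whether the property holds. We know of no earlier estimate of how badly it can fail, nor of what remains true for nonseparable $f$.

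Separate convexity always holds on sufficiently small neighborhoods of a point. The size of these neighborhoods is therefore a natural measure of what remains.

*Our aim is to find the largest size, up to an absolute constant, that joint or separate convexity of $D_f$ guarantees.*

We treat two kinds of domains. In each we specify the *pieces of size $r$*, for $0<r\le1$.

- *The cone.* Here $U=(0,+\infty)^N$. The pieces are the order intervals $\{X:(1-r)Y_0\prec X\prec(1+r)Y_0\}$, where $Y_0\succ0$ is arbitrary.
- *Balls.* Here $U$ is the open unit ball of a *symmetric gauge*, that is, a norm $\|\cdot\|$ invariant under permutations and sign changes. We normalize $\|e_1\|=1$ and write $\|X\|:=\|\lambda(X)\|$. The only piece of size $r$ is $rK$.

Let $r_J(U)$ be the supremum of all $r$ such that, for every $f$ with $D_f$ jointly convex on $U$, $D_F$ is separately convex on every piece of size $r$. Define $r_S(U)$ in the same way, assuming only that $D_f$ is separately convex on $U$. The symbols $\lesssim$ and $\asymp$ hide positive absolute constants.

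**Theorem 1.1.** For $U=(0,+\infty)^N$,
$$r_J(U)\asymp\frac1{\ln N}\qquad\text{and}\qquad r_S(U)\asymp\frac1{\sqrt N}.$$

**Theorem 1.2.** Let $U$ be the open unit ball of a symmetric gauge with $\|e_1\|=1$. Then $r_J(U)\asymp1/L$ and $r_S(U)\asymp1/R$, where
$$L:=\max_{\|\sigma\|\le1}\sum_{n=1}^N\frac{\sigma_n}{n}\qquad\text{and}\qquad R:=\max_{\|\sigma\|\le1}\Big(\sum_{n=1}^N\sigma_n^2\Big)^{1/2}.$$

For the $p$-norm, $L\asymp\min\{p,\ln N\}$ and $R=N^{\max\{0,\,1/2-1/p\}}$.

On the cone, then, the problem of [1] has a negative answer even if one asks only for separate convexity on pieces of a fixed size independent of $N$. Still, joint convexity of $D_f$ reduces the loss from $\sqrt N$ to $\ln N$.

Section 2 lists the known results we use. Section 3 splits the third derivative of $F$ into three terms, which are estimated for balls in Section 4 and for the cone in Section 5. Section 6 constructs the extremal examples and completes the proofs.

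## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $M[u,v]:=\langle u,Mv\rangle$ and $M[v]:=M[v,v]$. The derivative of $H$ in the direction $w$ is $\partial_wH$, so that $\partial_wH[u,v]=f'''[w,u,v]$. An omitted argument is always $x$.

**Fact 2.1.** [1, Theorem 6.1 and Corollary 6.2] Let $g$ be $C^3$ on an open convex subset of a Euclidean space, with positive definite Hessian $H$. Then $D_g$ is separately convex if and only if
$$\partial_{x-y}H(y)\preceq H(y)\quad\text{for all }x,y.\tag{S}$$
It is jointly convex if and only if
$$H(y)-\partial_{x-y}H(y)\succeq H(y)H(x)^{-1}H(y)\quad\text{for all }x,y,\tag{J}$$
and this holds if and only if $H^{-1}$ is concave in the Loewner order.

To a pair of indices $i\ne j$ we attach
$$\alpha=\alpha_{ij}:=e_i-e_j,\qquad \tau:=I-\alpha\alpha^T,\qquad d:=x_i-x_j.$$
Thus $\tau$ swaps two coordinates. For a vector $y$, put $y^t:=(1-t)y+t\tau y$. Define the positive $C^1$ function
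$$\boxed{a=a_{ij}(x):=\tfrac12\int_0^1H(x^t)[\alpha]\,dt.}$$
If $d\ne0$, then the symmetry of $f$ gives
$$a=\frac{\langle\nabla f,\alpha\rangle}{d},\qquad \nabla a=\frac{H\alpha-a\alpha}{d}.\tag{1}$$

**Fact 2.2.**

(i) (Schur; see [2]) The diagonal of a symmetric matrix $X$ is a convex combination of permutations of $\lambda(X)$. The set $K$ is open and convex.

(ii) [13] $F\in C^3(K)$.

(iii) [9] If $X=\operatorname{Diag}x$ and $V$ is symmetric with diagonal $v$, then
$$Q:=F''(X)[V]=H[v]+\sum_{i\ne j}a_{ij}V_{ij}^2.\tag{2}$$

In particular, Fact 2.1 applies to $F$. Below, $\circ$ between matrices is the entrywise product, and $s_1\ge s_2\ge\cdots$ are the singular values.

**Fact 2.3.** Let $W$ be an $n$-by-$n$ matrix.

(i) (Nazarov and Peller [10, Theorem 2.3]) Suppose $x_1,\dots,x_n$ are distinct reals and $|y_i-y_j|\le|x_i-x_j|$. Let $\Lambda_{ij}=(y_i-y_j)/(x_i-x_j)$ for $i\neq j$, and $\Lambda_{ii}=0$. Then $\|\Lambda\circ W\|_{\rm op}\lesssim\sum_ks_k(W)/k$.

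(ii) (Triangular truncation [8]) Let $p,q\in\mathbb R^n$. Replacing by zero all entries $W_{ij}$ with $p_i<q_j$ gives a matrix of operator norm $\lesssim\ln(n+1)\|W\|_{\rm op}$.

(iii) Entrywise multiplication by $(e^{-|p_i-q_j|})$ does not increase the operator norm, because $e^{-|t|}$ is a positive definite function with value $1$ at $0$.

## 3. THE THIRD DERIVATIVE

In this section $X=\operatorname{Diag}x$, where $x\in U$ has distinct coordinates. The matrices $V,W$ are symmetric, with diagonals $v,w$. General formulas for derivatives of spectral functions appear in [12]; we derive the one we need.

**Lemma 3.1.** $F'''(X)[W,V,V]=T_1+T_2+T_3$, where
$$T_1=f'''[w,v,v]+\sum_{i\ne j}\langle\nabla a_{ij},w\rangle V_{ij}^2,\qquad T_2=4\sum_{i<j}W_{ij}V_{ij}\langle\nabla a_{ij},v\rangle,$$
$$T_3=2\sum_{i,j,k\text{ distinct}}\frac{a_{ik}-a_{jk}}{x_i-x_j}\,W_{ij}V_{ik}V_{jk}.$$

*Proof.* We have $X+tW=O_t\operatorname{Diag}(x+tw+o(t))O_t^T$, where $O_t=I+tA+o(t)$ is orthogonal, $A_{ij}=W_{ij}/(x_j-x_i)$ and $A_{ii}=0$. Apply (2) to $O_t^TVO_t=V+t(VA-AV)+o(t)$ and differentiate at $t=0$. The motion of the eigenvalues gives $T_1$.

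The diagonal of $VA-AV$ is $2\sum_{i<j}W_{ij}V_{ij}\alpha_{ij}/(x_i-x_j)$. So the rotation contributes
$$4\sum_{i<j}W_{ij}V_{ij}\frac{H[\alpha_{ij},v]}{x_i-x_j}+4\sum_i\sum_{k\ne i}\sum_{j\ne i}a_{ik}V_{ik}V_{jk}\frac{W_{ij}}{x_i-x_j}.$$
By (1), the first sum and the terms with $j=k$ add up to $T_2$. Symmetrizing the remaining terms in $i,j$ gives $T_3$. $\square$

The Cauchy–Schwarz inequality yields
$$|T_2|\le4\sqrt{Q\,\Gamma},\qquad\text{where}\quad\Gamma:=\sum_{i<j}W_{ij}^2\,\frac{\langle\nabla a_{ij},v\rangle^2}{a_{ij}}.\tag{3}$$

**Lemma 3.2.** Suppose $D_f$ is separately convex, and let $y\in U$. Then:

(i) $H(y)\succeq tH(ty+(1-t)z)$ for $z\in\overline U$ and $0<t\le1$.

(ii) If $y\pm w\in\overline U$, then $f'''(y)[w,u,v]^2\le H(y)[u]\,H(y)[v]$ for all $u,v$.

(iii) If $X\pm W\in\overline K$, then $|T_1|\le Q$.

(iv) If $d>0$, $\rho>0$ and $x+\rho\alpha_{ij}\in\overline U$, then $|\ln a_{ik}-\ln a_{jk}|\le\ln(1+d/\rho)$ for all $k\ne i,j$.

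*Proof.* By continuity, (S) also holds when its first point lies in $\overline U$.

"(i)": By (S), the map $t\mapsto tH(ty+(1-t)z)$ has a positive semidefinite derivative.

"(ii)": By (S), $-H(y)\preceq\partial_wH(y)\preceq H(y)$.

"(iii)": Fact 2.2.(i) gives $x\pm w\in\overline U$, hence $x^t\pm w^t\in\overline U$. Apply (ii) to $f'''[w,v,v]$ and under the integral sign in
$$\langle\nabla a,w\rangle=\tfrac12\int_0^1f'''(x^t)[w^t,\alpha,\alpha]\,dt.\tag{4}$$

"(iv)": Integrating (i) gives $a_{ik}(y)\ge t\,a_{ik}(ty+(1-t)z)$. Take $y=\tau x$, $z=x+\rho\alpha$ and $t=\rho/(\rho+d)$, where $\tau,\alpha$ belong to the pair $i,j$. Then $ty+(1-t)z=x$ and $a_{ik}(y)=a_{jk}(x)$. Thus $a_{jk}\ge ta_{ik}$, and in the same way $a_{ik}\ge ta_{jk}$. $\square$

The next lemma explains the difference between the two hypotheses. Under (S), each term of $\Gamma$ can be bounded on its own. Under (J), the terms are bounded by derivatives of $f$ at one common point, which allows them to be summed.

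**Lemma 3.3.** Suppose $0<d\le\rho$ and $x+\rho\alpha\in\overline U$.

(i) If $D_f$ is separately convex, then $H[\alpha]\le6a$ and $\langle\nabla a,v\rangle^2/a\lesssim H[v]/\rho^2$.

(ii) If $D_f$ is jointly convex, then, with an absolute constant $C$,
$$\frac{\langle\nabla a,v\rangle^2}{a}\le\frac{2}{a}f'''[\alpha,\alpha,v]^2+\frac{12}{\rho}f'''[\alpha,v,v]+\frac{Ca}{\rho^2}\langle\alpha,v\rangle^2.$$

*Proof.* "(i)": For $0\le t\le1$, the points $x^t\pm\rho\alpha$ lie between $x+\rho\alpha$ and $\tau(x+\rho\alpha)$, hence in $\overline U$. So $\pm\partial_\alpha H(x^t)\preceq H(x^t)/\rho$. Integrating, we obtain $H/3\preceq H(x^t)\preceq3H$. It follows that
$$H[\alpha]\le6a,\qquad\big|\tfrac12H[\alpha]-a\big|\lesssim ad/\rho.\tag{5}$$
Also $H[v^t]\le3H[v]$, since $H[\tau v]=H(\tau x)[v]$. Now use (4) with $v$ in place of $w$, and Lemma 3.2.(ii) with the direction $\rho\alpha$.

"(ii)": Write $H\alpha=\frac12H[\alpha]\alpha+d\gamma$ with $\gamma\perp\alpha$. Then
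$$H(\tau x)=\tau H\tau=H-d(\alpha\gamma^T+\gamma\alpha^T).$$
Inequality (J) for the points $\tau x$ and $x$ gives
$$H+d\,\partial_\alpha H\succeq HH(\tau x)^{-1}H\succeq2H-H(\tau x).$$
Therefore
$$E:=\partial_\alpha H-\alpha\gamma^T-\gamma\alpha^T\succeq0.$$
Put $g=\langle\gamma,v\rangle$, $b=f'''[\alpha,\alpha,v]$ and $\kappa=6a/\rho$. We have $E[\alpha]=f'''[\alpha,\alpha,\alpha]\le\kappa$ and $E[\alpha,v]=b-2g$. Since $E[\alpha,v]^2\le\kappa E[v]$,
$$4g^2\le2b^2+2\kappa\big(f'''[\alpha,v,v]-2g\langle\alpha,v\rangle\big)\le2b^2+2\kappa f'''[\alpha,v,v]+2\kappa^2\langle\alpha,v\rangle^2+2g^2.$$
Hence $g^2\le b^2+\kappa f'''[\alpha,v,v]+\kappa^2\langle\alpha,v\rangle^2$. Finally, (1) and (5) show that $\nabla a=\gamma+\eta\alpha$ with $|\eta|\lesssim a/\rho$. The claim follows from $\langle\nabla a,v\rangle^2\le2g^2+2\eta^2\langle\alpha,v\rangle^2$. $\square$

## 4. ESTIMATES ON BALLS

**Proposition 4.1.** Let $U$ be as in Theorem 1.2, and let $\|X\|<1/10$. If $D_f$ is separately convex, then
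$$|F'''(X)[W,V,V]|\lesssim R\,\|W\|\,F''(X)[V]$$
for all symmetric $V,W$. If $D_f$ is jointly convex, then $R$ may be replaced by $L$.

*Proof.* By orthogonal invariance and continuity, we may assume that $X=\operatorname{Diag}x$ with $x_1>\dots>x_N$. We also take $\|W\|=1/2$. Note that $1\le L\lesssim R$.

The matrix $H(0)$ commutes with permutations. After scaling $f$, it is the identity on the hyperplane $Z:=\{u:\sum u_i=0\}$. Let $P$ be the orthogonal projection onto $Z$. For $\|y\|\le1/2$, Lemma 3.2.(i) gives
$$\tfrac12H(0)\preceq H(y)\preceq2H(0),$$
because $0$ is the midpoint of $y$ and $-y$, and $y$ is the midpoint of $0$ and $2y$. Hence $\frac12\le a_{ij}\le2$ and $|Pv|^2\le2H[v]$. Every pair $i<j$ satisfies the assumptions of Lemma 3.3 with $\rho=1/4$.

Lemma 3.2 gives $|T_1|\le Q$ and $|a_{ik}-a_{jk}|\le8|x_i-x_j|$. For each $k$, apply Fact 2.3.(i) to $W$ with its $k$th row and column deleted. Deletion does not increase singular values, so
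$$|T_3|\lesssim L\sum_{i\ne k}V_{ik}^2\lesssim LQ.$$
Lemma 3.3.(i) gives $\Gamma\lesssim|\lambda(W)|^2H[v]\le R^2Q$. With (3), this proves the first assertion.

Now let $D_f$ be jointly convex. It suffices to prove $\Gamma\lesssim H[v]$. Multiply the inequality of Lemma 3.3.(ii) by $W_{ij}^2$ and sum over $i<j$. We estimate the three resulting sums, starting with the last.

Let $\omega$ be the diagonal of $W^2$. It is a convex combination of permutations of $(\lambda_i(W)^2)_i$, so $\|\omega\|_\infty\le\|\omega\|\le1/4$. Thus
$$\sum_{i<j}W_{ij}^2\langle\alpha_{ij},v\rangle^2\le2\sum_i\omega_i(Pv)_i^2\le H[v].$$

The vector $u=\sum_{i<j}W_{ij}^2\alpha_{ij}$ satisfies $|u_i|\le\omega_i$. Hence $x\pm u\in U$, and
$$\sum_{i<j}W_{ij}^2f'''[\alpha_{ij},v,v]=f'''[u,v,v]\le H[v].$$

Define a linear map $M:\mathbb R^N\to Z$ by $\langle My,z\rangle=f'''[y,z,v]$ for $z\in Z$. By Lemma 3.2.(ii), $|My|^2\lesssim\|y\|^2H[v]$. Since $f'''[\alpha_{ij},\alpha_{ij},v]=\langle Me_i-Me_j,\alpha_{ij}\rangle$, some permutation $\mu$ of $\lambda(W)$ satisfies
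$$\sum_{i<j}W_{ij}^2f'''[\alpha_{ij},\alpha_{ij},v]^2\le4\sum_i\omega_i|Me_i|^2\le4\sum_i\mu_i^2|Me_i|^2.$$
With independent uniform random signs $\epsilon_i$, the last sum equals $\mathbb E|M(\sum_i\epsilon_i\mu_ie_i)|^2$. Each vector $\sum_i\epsilon_i\mu_ie_i$ has norm $1/2$, so this is $\lesssim H[v]$. $\square$

## 5. ESTIMATES ON THE CONE

In this section $U=(0,+\infty)^N$. The eigenvalues may now have very different magnitudes, and we need two further lemmas.

**Lemma 5.1.** Let $x_1,\dots,x_n>0$ be distinct, and let $y_i>0$ satisfy $|\ln y_i-\ln y_j|\le|\ln x_i-\ln x_j|$. Put
$$M_{ij}=\frac{y_i-y_j}{x_i-x_j}\sqrt{\frac{x_ix_j}{y_iy_j}}\quad(i\ne j),\qquad M_{ii}=0.$$
Then $\|M\circ Z\|_{\rm op}\lesssim\ln(n+1)\|Z\|_{\rm op}$ for every matrix $Z$.

*Proof.* Write $x_i=e^{2t_i}$, $y_i=e^{2b_i}$ and $n_i=\lfloor t_i\rfloor$. The indicator of $|n_i-n_j|\le1$ equals
$$\mathbf 1_{\lfloor n_i/2\rfloor=\lfloor n_j/2\rfloor}+\mathbf 1_{\lfloor(n_i+1)/2\rfloor=\lfloor(n_j+1)/2\rfloor}-\mathbf 1_{n_i=n_j}.$$
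Each of these three patterns is block diagonal. On any one block we may rescale $x$ and $y$, without changing $M$, so that $x_i\asymp y_i\asymp1$. Then $|y_i-y_j|\lesssim|x_i-x_j|$, and Fact 2.3.(i) gives the required bound on that block.

If $n_i\ge n_j+2$, put $t=t_i-t_j>1$ and $b=b_i-b_j\in[-t,t]$. Then
$$M_{ij}=\frac{\sinh b}{\sinh t}=\big(e^{-|t-b|}-e^{-|t+b|}\big)\sum_{l\ge0}e^{-2l}\,e^{-2l|t-1|}.$$
Fact 2.3.(ii) and (iii) give the bound for this part. The part with $n_j\ge n_i+2$ follows by transposition. $\square$

Let $x_1>\dots>x_N>0$. For a pair $e=\{i,j\}$ with $i<j$, let $m_e$ be $x$ with these two coordinates replaced by their mean. Put
$$p=p_e:=x_j/x_i,\qquad h=h_e:=\tfrac12H(m_e)[\alpha].$$
Since $H(m_e)$ commutes with $\tau$, it has $\alpha$ as an eigenvector, with eigenvalue $h$. A *matching* is a set of disjoint pairs.

**Lemma 5.2.**

(i) If $D_f$ is separately convex, then
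$$\tfrac12h\le a\le\big(1+\ln(1/p)\big)h,\qquad pH[\alpha]\le2h,\qquad h\langle\alpha,v\rangle^2\le4H[v].$$

(ii) If $D_f$ is jointly convex, then for every matching $\mathcal M$,
$$\sum_{e\in\mathcal M}\frac{p_e}{a_e}H[\alpha_e,v]^2\lesssim H[v],\qquad\sum_{e\in\mathcal M}p_ea_e\langle\alpha_e,v\rangle^2\lesssim(\ln N)\,H[v].$$

*Proof.* For $y,z\in U$ and $c\ge1$, Lemma 3.2.(i) shows that
$$z\le cy\ \text{coordinatewise}\quad\Longrightarrow\quad H(y)\preceq cH(z).\tag{6}$$

"(i)": For $0\le s\le1$, the point $y=(1-s)x+sm_e$ satisfies $\max\{s,p\}\,m_e\le y\le2m_e$. Hence
$$\tfrac12H(m_e)\preceq H(y)\preceq H(m_e)/\max\{s,p\}.$$
By symmetry, $a=\frac12\int_0^1H(y)[\alpha]\,ds$, which gives the bounds on $a$. For the other two bounds, take $s=0$ and use $H(m_e)[v]\ge\frac12h\langle\alpha,v\rangle^2$.

"(ii)": Select each $e\in\mathcal M$ independently with probability $p_e$. Let $z$ be obtained from $x$ by averaging the two coordinates in every selected pair. Then
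$$x\le2z,\qquad\mathbb Ez\le2x,\qquad\mathbb E(z\mid e\text{ selected})\le2m_e.$$
The selected vectors $\alpha_e$ are orthogonal eigenvectors of $H(z)$. Call their eigenvalues $h_e(z)$.

The function $y\mapsto H(y)^{-1}[\alpha_e]$ is concave, and it is invariant under the swaps of the other pairs in $\mathcal M$. If $e$ is selected, then $z$ is an average of images of $m_e$ under products of such swaps. Therefore $h_e(z)\le h_e$. Concavity and (6) also give $\mathbb E(1/h_e(z)\mid e\text{ selected})\le2/h_e$. By Jensen's inequality, $\mathbb E(h_e(z)\mid e\text{ selected})\ge h_e/2$.

With $u=Hv$, we conclude from (6) and concavity that
$$2H[v]=2H^{-1}[u]\ge\mathbb E\,H(z)^{-1}[u]\ge\frac12\sum_{e\in\mathcal M}\frac{p_e}{h_e}H[\alpha_e,v]^2$$
and
$$2H[v]\ge\mathbb E\,H(z)[v]\ge\frac14\sum_{e\in\mathcal M}p_eh_e\langle\alpha_e,v\rangle^2.$$
The first claim follows because $a_e\ge h_e/2$. The second display handles the pairs with $p_e\ge N^{-2}$, for which $a_e\le(1+2\ln N)h_e$. For each remaining pair, $p(1+\ln(1/p))\le2\sqrt p\le2/N$. By (i), such a pair contributes at most $8H[v]/N$. $\square$

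**Proposition 5.3.** Let $X\succ0$ and $-X\preceq W\preceq X$. If $D_f$ is separately convex, then
$$|F'''(X)[W,V,V]|\lesssim\sqrt N\,F''(X)[V]$$
for all symmetric $V$. If $D_f$ is jointly convex, then $\sqrt N$ may be replaced by $\ln N$.

*Proof.* Write $W=X^{1/2}ZX^{1/2}$ with $\|Z\|_{\rm op}\le1$. As before, we may assume that $X=\operatorname{Diag}x$ with $x_1>\dots>x_N$. Lemma 3.2.(iii) gives $|T_1|\le Q$.

Fix $k$. By Lemma 3.2.(iv) with $\rho=x_j$, Lemma 5.1 applies to $y_i=a_{ik}$, $i\ne k$. The part of $T_3$ belonging to $k$ is $2(M\circ Z)[\xi]$, where $\xi_i=\sqrt{a_{ik}}\,V_{ik}$ and the index $k$ is omitted. Summing over $k$ gives $|T_3|\lesssim(\ln N)Q$.

It remains to estimate
$$\Gamma=\sum_{i<j}Z_{ij}^2c_{ij},\qquad c_{ij}:=x_ix_j\langle\nabla a_{ij},v\rangle^2/a_{ij}.$$
Go through the pairs in order of decreasing $c_e$, and keep each pair that is disjoint from those already kept. This gives a matching $\mathcal M$. Every pair meets a kept pair whose value of $c_e$ is at least as large. The weights $Z_{ij}^2$ of all pairs meeting a given pair sum to at most $2$. Hence
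$$\Gamma\le2\sum_{e\in\mathcal M}c_e.$$

Call a pair *close* if $p\ge1/2$, and *distant* otherwise. For a close pair, Lemma 3.3 applies with $\rho=x_j$, and $x_ix_j\le2\rho^2$. For a distant pair, $d>x_i/2$, so (1) gives
$$c_e\le8p\big(H[\alpha,v]^2/a+a\langle\alpha,v\rangle^2\big).\tag{7}$$
Lemmas 3.3.(i) and 5.2.(i), together with $H[\alpha,v]^2\le H[\alpha]H[v]$, show that $c_e\lesssim H[v]$ for both kinds of pairs. Thus $\Gamma\lesssim NQ$, and (3) proves the first assertion.

Now let $D_f$ be jointly convex. By (7) and Lemma 5.2.(ii), the distant pairs in $\mathcal M$ contribute $\lesssim(\ln N)H[v]$. For a close pair, put $b_e=f'''[x_j\alpha_e,\alpha_e,v]$. Lemma 3.3.(ii) gives
$$c_e\le4b_e^2/a_e+24f'''[x_j\alpha_e,v,v]+2Ca_e\langle\alpha_e,v\rangle^2.$$
Sum over the close pairs in $\mathcal M$. The last terms contribute $\lesssim(\ln N)H[v]$, by Lemma 5.2.(ii).

For any signs $\epsilon_e$, the vector $y=\sum\epsilon_ex_j\alpha_e$ satisfies $x\pm y\in\overline U$. Taking all signs positive shows that the middle terms contribute at most $24H[v]$.

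Finally, take independent uniform random signs, and put $u=\sum\epsilon_e(b_e/a_e)\alpha_e$ and $S=\sum b_e^2/a_e$. Lemma 3.2.(ii) and $H[\alpha_e]\le6a_e$ give
$$S=\mathbb Ef'''[y,u,v]\le\big(\mathbb EH[u]\cdot H[v]\big)^{1/2}\le\big(6S\,H[v]\big)^{1/2}.$$
So $S\le6H[v]$. Altogether $\Gamma\lesssim(\ln N)Q$, and (3) completes the proof. $\square$

## 6. EXTREMAL EXAMPLES

The constructions cover both kinds of domains. The *center* means $0$ for a ball and $I$ for the cone. For the cone, we let $\|\cdot\|$ be the maximum norm, so that $L\asymp\ln N$ and $R=\sqrt N$. Put
$$m:=\lfloor(N-1)/2\rfloor\ge N/4.$$

### JOINTLY CONVEX DISTANCES

The first example joins the entropy to the energy, as in [1, Example 5.4]. Widely spaced eigenvalues then turn divided differences into a triangular matrix. This device is familiar from work on the matrix absolute value; see Kato [7] and Davies [4].

**Example 6.1.** For every neighborhood of the center, there are a point $X$ in it, a separable $f\in C^\infty(U)$ with $D_f$ jointly convex, and $V\ne0$, $\|W\|\le1$, such that
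$$|F'''(X)[W,V,V]|\ge\frac{L}{60}\,F''(X)[V].$$

*Proof.* On $(-1,+\infty)$, let $\varphi''(t)=1/\min\{1,1+t\}$ and $\varphi'(0)=0$. Take $f(x)=\sum\varphi(x_i)$. For the cone, translate $f$ and the point below by $(1,\dots,1)$. We smooth $\varphi$ at the end.

For small $\delta>0$ and $1\le k,l\le m$, let
$$x_k=\delta^{2k},\qquad x_{m+l}=-\delta^{2l-1},\qquad x_N=0.$$
If $N$ is even, let $x_{N-1}=\delta$. Then $a_{kN}=1$ and $a_{m+l,N}=1+\frac12\delta^{2l-1}+O(\delta^{4l-2})$. As $\delta\to0$,
$$\frac{a_{kN}-a_{m+l,N}}{x_k-x_{m+l}}\to-\tfrac12\Delta_{kl},\qquad\text{where }\Delta_{kl}:=\mathbf 1_{l\le k}.$$
The matrix $(\Delta^T\Delta)^{-1}$ is a second difference matrix, and its standard eigenvalue formula gives
$$s_n(\Delta)=\Big(2\sin\frac{(2n-1)\pi}{4m+2}\Big)^{-1}\ge\frac{m}{\pi n}.$$

Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ attain $L$. Let $B$ have the singular vectors of $\Delta$ and the singular values $\sigma_n/2$, $n\le m$. Define symmetric matrices by $W_{k,m+l}=B_{kl}$ and by $V_{iN}=1$ for $i\le2m$, with all entries not determined by these equal to zero. The nonzero eigenvalues of $W$ are among the $\pm\sigma_n/2$, so $\|W\|\le1$.

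Here $T_1=T_2=0$. As $\delta\to0$, we have $Q\to4m$ and
$$|T_3|\to\sum_{n\le m}\sigma_ns_n(\Delta)\ge\frac m\pi\sum_{n\le m}\frac{\sigma_n}n\ge\frac{mL}{4\pi}.$$
Since $16\pi<60$, we may fix a small $\delta$ with $|T_3|>LQ/60$.

Now mollify $1/\varphi''$ near $0$ with a narrow even kernel. It becomes smooth and remains positive and concave, so $D_f$ is jointly convex. The quantities $Q$ and $T_3$ depend continuously on the values $\varphi'(x_i)$. Hence the strict inequality persists. $\square$

### SEPARATELY CONVEX DISTANCES

To make $T_2$ large, we need $\langle\nabla a_{ij},e_N\rangle$ to be of order one for $m$ disjoint pairs at once. By (4), these numbers are averages of $f'''$ along different segments. We use a new scale for each segment, so that at every point only one scale contributes to $f'''$. Write $\alpha_k:=e_{2k-1}-e_{2k}$.

**Lemma 6.2.** Let $0<\eta\le1/2$. There are a symmetric $C^\infty$ function $q$ with compact support in $(-\eta,\eta)^N$, and a point $y$ of this cube with distinct coordinates, such that:

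(i) $\|q''\|_{\rm op}\le\eta$ everywhere.

(ii) $|q'''[w,v,v]|\le17\|w\|_\infty|v|^2$ and $q'''[e_i,v,v]\le\eta|v|^2$ everywhere, for all $w,v,i$.

(iii) $q''(y)[\alpha_k,e_N]=-\frac12\langle\alpha_k,y\rangle<0$ for $1\le k\le m$.

*Proof.* Choose $\beta\in C^\infty(\mathbb R)$ with $-2\le\beta'''\le0$, with $\beta''=1$ on $(-\infty,-\frac12]$, and with $\beta=0$ on $[\frac12,+\infty)$. Put $\beta_\epsilon(t)=\epsilon^3\beta(t/\epsilon)$. On bounded sets, $\beta_\epsilon$, $\beta_\epsilon'$ and $\beta_\epsilon''$ are $O(\epsilon)$, while $-2\le\beta_\epsilon'''\le0$.

We construct symmetric functions $q_k$, compactly supported in the cube, and points $y^{(k)}$ of the cube, with the following properties:

- $\|q_k''\|_{\rm op}\le k\eta/m$, and $q_k$ satisfies (ii);
- (iii) holds at $y^{(k)}$ for the first $k$ pairs;
- $q_k'''=0$ near $y^{(k)}$;
- the coincidences among the coordinates of $y^{(k)}$ are exactly those within the pairs $\{2l-1,2l\}$, $k<l\le m$.

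Start with $q_0=0$ and any point $y^{(0)}$ having the last property.

Given $q_{k-1}$ and $z=y^{(k-1)}$, take an open Euclidean ball $\Omega$ about $z$, inside the cube, on which $q_{k-1}'''=0$. Make it so small that every permutation not fixing $z$ maps $\Omega$ to a disjoint ball. Let $\chi\in C_c^\infty(\Omega)$ be radial about $z$, with $0\le\chi\le1$ and $\chi=1$ near $z$. Define
$$b(x)=\chi(x)\sum_{i\in\{2k-1,2k\}}\beta_\epsilon\big(\langle x-z,e_i+e_N\rangle\big).$$
This function is invariant under the permutations fixing $z$. Obtain $q_k$ by adding all distinct permuted copies of $b$ to $q_{k-1}$. These copies have disjoint supports. Set $y^{(k)}=z+\epsilon\alpha_k$.

We have $b''=O(\epsilon)$. On $\Omega$,
$$q_k'''=b'''=-\sum_{i\in\{2k-1,2k\}}\theta_i(x)\,(e_i+e_N)^{\otimes3}+O(\epsilon),\qquad0\le\theta_i\le2.$$
The constants in $O(\epsilon)$ depend on $\chi$ and $N$, which are fixed. Evaluated at $[w,v,v]$, the main term has modulus at most $16\|w\|_\infty|v|^2$, and it is nonpositive when $w\ge0$. So the first property holds for small $\epsilon$, and so does the last.

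For small $\epsilon$, the function $b$ is quadratic near $y^{(k)}$, with Hessian $\epsilon(e_{2k}+e_N)(e_{2k}+e_N)^T$. This gives the third property. The matrix $q_{k-1}''$ is constant on $\Omega$, so (iii) is preserved for the earlier pairs. That matrix also commutes with the swap of the $k$th pair, whence $q_{k-1}''[\alpha_k,e_N]=0$ on $\Omega$. Therefore
$$q_k''(y^{(k)})[\alpha_k,e_N]=-\epsilon=-\tfrac12\langle\alpha_k,y^{(k)}\rangle.$$
This completes the induction. Take $q=q_m$ and $y=y^{(m)}$. $\square$

**Example 6.3.** For every neighborhood of the center, there are a point $X$ in it, a function $f\in C^\infty(U)$ with $D_f$ separately convex, and $V\ne0$, $\|W\|\le1$, such that
$$|F'''(X)[W,V,V]|\ge\frac{R}{3600}\,F''(X)[V].$$

*Proof.* Let $c=1/200$, and take $q,y$ from Lemma 6.2 with $\eta$ small.

*Case 1: a ball.* Let $f=\frac12|\cdot|^2+cq$ and $x=y$. Then $H\succeq(1-c)I$ everywhere. Two points of $U$ differ by at most $2$ in the maximum norm. So (S) follows from $34c\le1-c$.

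*Case 2: the cone.* Let $\mathbf 1=(1,\dots,1)$, $x=\mathbf 1+y$ and $f=f_0+cq(\cdot-\mathbf 1)$, where
$$f_0(z)=\sum_iz_i^{3/2}+\frac1N\sum_{i<j}(z_i+z_j)^{3/2}.$$
For (S), it suffices that, for all $z\in U$ and all $i$,
$$\partial_{e_i}H(z)\preceq0\qquad\text{and}\qquad H(z)+\partial_zH(z)\succeq0.\tag{8}$$
The Hessian $H_0$ of $f_0$ satisfies $H_0(z)+\partial_zH_0(z)=\frac12H_0(z)$. Moreover, $\partial_{e_i}H_0$ is negative definite, because $e_i$ and the vectors $e_i+e_j$ span $\mathbb R^N$.

Thus (8) needs checking only on the compact cube $[\frac12,\frac32]^N$, where $\frac12I\preceq H_0\preceq\frac{11}4I$. There $H$ is positive definite. For small $\eta$, the first inequality follows from Lemma 6.2.(ii). The second follows from $c(1+17\cdot\frac32)<\frac14$.

In both cases $H\preceq3I$ at $x$, and all $a_{ij}\le3$. By (1) and Lemma 6.2.(iii),
$$\langle\nabla a_{2k-1,2k},e_N\rangle=\frac{H[\alpha_k,e_N]}{\langle\alpha_k,x\rangle}\le-\frac c2.$$
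In Case 2, this also uses $H_0[\alpha_k,e_N]<0$, which holds because $x_{2k-1}>x_{2k}$.

Let $\sigma_1\ge\dots\ge\sigma_N\ge0$ attain $R$, and put $R':=(\sum_{k\le m}\sigma_k^2)^{1/2}\ge R/2$. Define symmetric matrices by
$$W_{2k-1,2k}=\sigma_k/2,\qquad V_{2k-1,2k}=\sigma_k/R'\quad(k\le m),\qquad V_{NN}=1,$$
with all entries not determined by these equal to zero. Then $\|W\|\le1$ and $Q\le9$. We have $T_1=0$, since $W$ has zero diagonal. We have $T_3=0$, since no row of $V$ has two nonzero off-diagonal entries. Finally, $|T_2|\ge cR'\ge R/400$. $\square$

### PROOF OF THEOREMS 1.1 AND 1.2

*Lower bounds on the radii.* Let $r\le1/10$, and let $X,Y$ lie in one piece of size $r$. For a ball, $\|Y\|<1/10$ and $\|X-Y\|\le2r$. For the cone, $\pm(X-Y)\preceq4rY$. By Propositions 4.1 and 5.3,
$$F'''(Y)[X-Y,V,V]\lesssim rR\,F''(Y)[V]$$
when $D_f$ is separately convex. When $D_f$ is jointly convex, the same holds with $L$ in place of $R$. So $F$ satisfies (S) on the piece once $rR$, respectively $rL$, is below a suitable absolute constant.

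*Upper bounds on the radii.* Let $\kappa=L/60$ for $r_J$, and $\kappa=R/3600$ for $r_S$. Suppose $1/\kappa<r'<r\le1$. By Examples 6.1 and 6.3, after a change of the sign of $W$ if necessary, there is an admissible $f$ with
$$F'''(Y)[W,V,V]\ge\kappa F''(Y)[V]>0,\qquad\|W\|\le1,$$
at a point $Y$ whose distance from the center is less than $r-r'$. Both $Y$ and $X=Y+r'W$ lie in the piece of size $r$ about the center, and they violate (S). Hence the radius is at most $1/\kappa$. $\square$

### COMPLEMENTS

**Remark 6.4.** *A loss larger than $L$ in order requires a nonseparable function.* If $f$ is separable, then $H$ is diagonal and $a_{ij}$ depends only on $x_i,x_j$. In the estimates for a single pair, $H[v]$ may therefore be replaced by $H_{ii}v_i^2+H_{jj}v_j^2$. This gives $\Gamma\lesssim H[v]$ in both propositions under (S) alone. For separable functions, the two radii thus have the same order $1/L$.

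The conclusion of our theorems cannot be strengthened to joint convexity for any $r>0$. Global failure is known from [14]. We record a short example that fails in every neighborhood of the center.

**Example 6.5.** On a ball, let $f(x)=\sum\varphi(x_i)$ with $\varphi(t)=t^2/2+t^6/60$. The function $h=\varphi''$ satisfies $hh''-2(h')^2=6t^2-5t^6\ge0$ on $(-1,1)$. So $1/h$ is concave and $D_f$ is jointly convex.

If $D_F$ were jointly convex near $0$, then $F''(X)[V]=\lim_{\epsilon\to0}2D_F(X+\epsilon V,X)/\epsilon^2$ would be convex in $X$ there. For $X=\left(\begin{smallmatrix}y&z\\z&t\end{smallmatrix}\right)\oplus0$, the part of $\operatorname{trace}X^6$ of degree four in $(t,z)$ is $y^2(6t^2z^2+9z^4)$. At $t=z=0$, therefore,
$$(3\partial_t+\partial_z)^2(3\partial_t-\partial_z)^2\operatorname{trace}X^6=-216y^2.$$
This contradicts convexity for every small $y\ne0$.

For the cone, use $\varphi(t)=(t-1)^2/2+\min\{t-1,0\}^6/60$ at $I+X$, with $y<0$. Again $1/\varphi''$ is concave. The truncation changes $F$ by $O(|(t,z)|^6)$, so the same computation applies.

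Our upper estimates use the geometry of the cone and of balls, and we have not proved them for other domains.

**Open Problem 6.6.** *Let $U$ be any permutation invariant open convex set, and let $D_f$ be jointly convex. Is $|F'''(X)[W,V,V]|\lesssim(\ln N)\,F''(X)[V]$ whenever $X\pm W\in K$?*
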